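\documentclass{article}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dm}{d^{\mathrm{m}}}
\newcommand{\dc}{d^{\mathrm{c}}}
\newcommand{\Gm}{G^{\mathrm{m}}}
\newcommand{\Gc}{G^{\mathrm{c}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Tri}{\mathsf{Tri}}

\title{Proportionally Fair Clustering in Near-Linear Time:\\ One Graph Metric Versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-centroid clustering, an agent pays for its distance to the center of its cluster and for its distance to the farthest fellow member, possibly in two different metrics. \citet{CSY25} approximate the core of this model within a constant factor in polynomial time, and ask what can be guaranteed in near-linear time.

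We answer this question for shortest-path metrics of undirected graphs with total size $m$ and polynomially bounded integer lengths. With one metric, a randomized algorithm finds a clustering in the $12$-core in time $\tO(m)$, for any number of clusters and any weighting of the two losses. This includes centroid and non-centroid clustering. With two metrics, the randomized time complexity of the $\alpha$-core is $m^{1+\Theta(1/\alpha)}$ for large constants $\alpha$. Here the lower bound assumes a hypothesis on triangles in sparse graphs that follows from the 3SUM conjecture, and it excludes every constant factor in near-linear time. Unconditionally, two parties holding one metric each can reach the factor $O(\log n/\log\log n)$ for $n$ agents with near-linear communication, and this is optimal. Both lower bounds hold even for the weaker criterion of fully justified representation.
\end{abstract}

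\section{Introduction}

Large clustering instances rarely come as a table of distances. They come as a road network, a social network, or a list of vectors, and the table would be quadratically larger than the input. The number of clusters may be large as well, as when a population is divided into small teams. For classical objectives this is no obstacle: $k$-median and $k$-center have constant-factor approximations whose running time is near-linear in the size of the graph, for every $k$~\citep{Tho05}.

We ask whether the same is true of \emph{proportional fairness}. When $n$ agents are divided into $k$ clusters, any $n/k$ of them are entitled to a cluster of their own. A clustering is in the $\alpha$-core if no such group can use its entitlement to improve every member by a factor of more than $\alpha$. \citet{CFLM19} studied this for \emph{centroid} losses, where an agent wants to be near its center, and \citet{CMS24} for \emph{non-centroid} losses, where it wants to be near the other members. \citet{CSY25} added the two losses. Their main theorem is that a constant approximation survives even when the losses are measured in unrelated metrics, such as travel time and social distance. They close by asking which guarantees are attainable in near-linear time.

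Their theorem suggests that a second metric costs only a constant factor. We show that this picture changes for fast algorithms. With one graph metric, a constant approximation is available in near-linear time. With two, under a hardness hypothesis from fine-grained complexity, no constant approximation is, and we determine the tradeoff between time and fairness up to a constant factor in the approximation.

\subsection{Our Results}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\toprule
& \textbf{One graph metric} & \textbf{Two graph metrics}\\
\midrule
Algorithm & $12$-core in $\tO(m)$ & $70t$-core in $\tO(mn^{1/t}+n^{1+2/t})$\\
Factor reached in time $\tO(m)$ & $12$ & $O(\log n/\log\log n)$\\
Time needed for $\alpha$-FJR (conditional) & --- & $m^{1+\Omega(1/\alpha)}$\\
Communication needed for $\alpha$-FJR & --- & $n^{1+\Omega(1/\alpha)}$ bits\\
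\bottomrule
\end{tabular}
\caption{Results for graphs of total size $m$. The algorithms are randomized and work for every $k$, and $t$ is a positive integer. The lower bounds are shown for constant $\alpha$. They hold at $k=n/2$ and apply to the core as well.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our bounds. All of them concern the exact entitlement $n/k$: we neither enlarge the deviating coalitions nor open extra clusters.

Our first tool is a near-linear-time form of greedy capture (Lemma~\ref{lem:pack}). The difficulty is that a group of $n/k$ agents has a claim and a group with one agent fewer has none, so estimating the sizes of balls is not enough.

We then reduce the core to a purely metric task. Let $\dm$ and $\dc$ be the non-centroid and centroid metrics. Given graphs that approximate logarithmically many \emph{mixtures} $\dm+w\,\dc$ within a factor $h$, and an approximately nearest center for each agent, we find a clustering in the $16h$-core in time near-linear in the size of these graphs (Theorem~\ref{thm:master}). With one metric, every mixture is a rescaling of the input graph (Theorem~\ref{thm:single}). With two graph metrics, we build the mixtures from random partitions (Theorem~\ref{thm:dual}). The reduction also gives a subquadratic constant approximation for two high-dimensional Euclidean metrics (Corollary~\ref{cor:euclid}).

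Finally, we show that the tradeoff for two graphs has the right form. Under a triangle hypothesis implied by the 3SUM conjecture, the factor $\alpha$ cannot be reached in time $O(m^{1+1/(12\alpha)})$, even if one graph is a tree (Theorem~\ref{thm:time}). With no hypothesis, the holders of the two graphs must exchange $n^{1+1/(6\alpha)}$ bits, up to logarithmic factors (Theorem~\ref{thm:comm}). In particular, polylogarithmically many black-box shortest-path computations give a constant factor for one metric and provably cannot for two.

\subsection{Related Work}

Work on proportionally fair clustering has concentrated on the approximation factor. Polynomial-time algorithms reach $1+\sqrt2$ for the centroid loss~\citep{CFLM19} and $2$ for the non-centroid loss~\citep{CMS24}. For the dual metric loss, \citet{CSY25} prove that the $3$-core is nonempty and reach $3+2\sqrt3$ in polynomial time. \citet{CDO26a} and \citet{BDKP25} give existential lower bounds, and \citet{CDO26b} show that $2$ is the optimal centroid factor when every agent is a feasible center. Our constants are larger than these. The earlier algorithms work with explicit distances. \citet{CFLM19} also consider sampling the agents, with enlarged coalitions and a sample of size polynomial in $k$. We know of no earlier near-linear-time constant approximation on graphs for unrestricted $k$, in either paradigm.

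For classical objectives on graphs, see \citet{Tho05} and the recent work of \citet{FNRS26}. We borrow several techniques: sampling to estimate ball sizes~\citep{Coh97}, random activation as in parallel independent set and set cover algorithms~\citep{Lub86,BRS94}, randomly shifted shortest paths~\citep{MPX13}, and spanners from hashing~\citep{HIS13}. The plan of capturing agents and then allowing limited switching is due to \citet{CSY25}.

Our time lower bound rests on short cycle removal~\citep{ABKZ22,ABF23,JX23}, which was developed for distance oracles, and we reuse the random splitting step from that work. A distance oracle answers every query, whereas a fair clustering answers none in particular. The new step is to extract information from it nonetheless (Lemma~\ref{lem:filter}).

\section{Preliminaries}

\subsection{Clustering Model and Loss Functions}

We use the model of \citet{CSY25}. There are a set $\N$ of $n$ agents, a set $\M$ of feasible centers, and an integer $k\ge1$. Write $q=\lceil n/k\rceil$. A \emph{clustering} $\X$ partitions $\N$ into at most $k$ clusters and gives each a center from $\M$.

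Let $\dm$ be a pseudometric on $\N$ and $\dc$ a pseudometric on $\N\cup\M$. The \emph{dual metric loss} of agent $i$ in a cluster $C$ with center $x$ is
\[
\ell_i(C,x)=\max_{j\in C}\dm(i,j)+\dc(i,x),
\]
and $\ell_i(\X)$ denotes its loss in its own cluster of $\X$. The \emph{weighted single metric loss} is the case $\dm=\lambda d$ and $\dc=(1-\lambda)d$, for one pseudometric $d$ and $\lambda\in[0,1]$. The centroid loss is $\lambda=0$ and the non-centroid loss is $\lambda=1$.

For $0<w\le1$, the \emph{mixture} $d_w=\dm+w\,\dc$ is a pseudometric on $\N$. Note that $d_w\ge w\,d_1$.

\subsection{Proportional Fairness Guarantees}

\begin{definition}[The Core and FJR]
A clustering $\X$ is in the \emph{$\alpha$-core} if, for all $S\subseteq\N$ with $|S|\ge q$ and all $y\in\M$, some $i\in S$ has $\ell_i(\X)\le\alpha\,\ell_i(S,y)$. It satisfies \emph{$\alpha$-fully justified representation} ($\alpha$-FJR) if, for all such $S$ and $y$,
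\[
\min_{i\in S}\ell_i(\X)\le\alpha\max_{i\in S}\ell_i(S,y).
\]
\end{definition}

The first property implies the second. We prove upper bounds for the core and lower bounds for FJR, so each result holds for both.

\subsection{Model of Computation}

In a \emph{graph instance}, $\dm$ and $\dc$ are the shortest-path distances of connected undirected graphs $\Gm$ and $\Gc$ with nonnegative integer edge lengths. Agents are vertices of both graphs, and centers are vertices of $\Gc$. For the weighted single metric loss, the input is one such graph for $d$, together with $\lambda$. The \emph{size} $|H|$ of a graph $H$ counts its vertices and edges, and $m$ is the total size of the input graphs.

We assume that nonzero values of $d_1$ are at least $1$, which holds in graph instances. We also assume a known bound $\Delta\ge2$ on $d_1$ and on all agent--center distances. The notation $\tO$ hides factors polylogarithmic in the input size and $\Delta$. We write $\Lambda$ for a sufficiently large constant multiple of the logarithm of their product, rounded to an integer. \emph{With high probability} means with failure probability at most $1/n$. Each randomized step below fails with probability $e^{-\Omega(\Lambda)}$ times a polynomial, which leaves room for all union bounds.

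A \emph{nearest-source query} to a graph $H$ specifies a set of sources and an integer $s$. It returns, for every vertex, its $s$ nearest sources and their distances. This takes time $\tO(s|H|)$, by running Dijkstra's algorithm from all sources at once and settling each vertex for at most $s$ of them; see also \citet{RTZ05}.

\section{Greedy Capture in Near-Linear Time}

Greedy capture repeatedly removes $q$ agents that fit in a small ball. We call such a set a \emph{team}, and call an agent \emph{free} until it joins one. The next lemma performs all the captures at one radius.

\begin{lemma}\label{lem:pack}
Let $H$ be a graph with nonnegative edge lengths, $U$ a set of agents among its vertices, and $r\ge0$. In time $\tO(|H|)$, Algorithm~\ref{alg:pack} finds disjoint $q$-element teams in $U$, each of diameter at most $2r$ in $H$. With high probability, no $q$ of the agents left free have diameter at most $r$ in $H$.
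\end{lemma}

Let $B(v)$ be the ball of radius $r$ around a vertex $v$. The first stage of the algorithm empties the balls that hold far more than $q$ agents, for which estimates suffice. Afterwards, balls around a random sample of agents overlap so little that the second stage can list them exactly.

\begin{algo}[Fast Capture]\label{alg:pack}
All agents of $U$ start free, and $P$ starts as the set of all $\nu$ vertices of $H$.

\emph{Stage 1.} For $b=2^{\lceil\log_2\nu\rceil},\dots,4,2,1$, repeat the following trial $\Lambda$ times.
\begin{enumerate}
\item[(a)] Mark each free agent independently with probability $p=\min\{1,\Lambda/q\}$. Delete from $P$ every $v$ such that $B(v)$ holds fewer than $6pq$ agents marked in this trial.
\item[(b)] Activate each vertex of $P$ independently with probability $1/(8b)$. Send each free agent within distance $r$ of an active vertex to a nearest one.
\item[(c)] Each active vertex orders its agents uniformly at random and cuts off as many teams as possible.
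\end{enumerate}

\emph{Stage 2.} Let $U_0$ be the set of free agents, and stop if $|U_0|<q$. Draw $z_1,\dots,z_T$ independently and uniformly from $U_0$, where $T=\lceil\Lambda|U_0|/q\rceil$. For $a=1,\dots,T$, if $B(z_a)$ holds at least $q$ free agents, form a team from a uniformly random $q$ of them.
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Every team lies in a ball of radius $r$, which gives the diameter bound.

\emph{Stage 1.} By Chernoff bounds, with high probability step (a) never deletes a vertex whose ball holds at least $8q$ free agents, and never keeps one whose ball holds fewer than $4q$. We analyze each trial assuming that the tests so far have been correct.

Define the \emph{degree} of a free agent $j$ as $|P\cap B(j)|$. Degrees never increase. We show that if all degrees are at most $b$ when the trials for $b$ begin, then with high probability all are at most $b/2$ when they end.

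Suppose that $j$ is free and has degree above $b/2$ after step (a) of a trial. For $v\in P\cap B(j)$, call a free agent of $B(v)$ \emph{contested} if it is within distance $r$ of an active vertex other than $v$. Each is contested with probability at most $1/8$. Let $E_v$ be the event that $v$ is active, $j$ is not contested, and at most half of the free agents of $B(v)$ are contested. By independence and Markov's inequality,
\[
\Pr[E_v]\ge\frac1{8b}\Bigl(1-\frac18-\frac14\Bigr)=\frac5{64b}.
\]
The events $E_v$ are disjoint, so one of them occurs with probability at least $5/128$. In that case $v$ receives at least $2q$ agents, including $j$, and step (c) puts $j$ in a team with probability at least $1/2$. Hence $j$ stays free with degree above $b/2$ through all $\Lambda$ trials with probability at most $(1-5/256)^\Lambda$.

After the trials for $b=1$, every free agent has degree $0$. A ball with $8q$ free agents would still have its center in $P$. Thus every ball holds fewer than $8q$ agents of $U_0$.

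\emph{Stage 2.} Fix $j\in U_0$. After step $a$, let $X_a$ be the number of free agents in $B(j)$ if $j$ belongs to a set of $q$ free agents of diameter at most $r$. Otherwise let $X_a=0$. This sequence is nonincreasing, and $X_0<8q$.

Suppose that $X_{a-1}>0$, with witness $S$. Then $S\subseteq B(j)$. With probability $q/|U_0|$ we have $z_a\in S$. In that case $S\subseteq B(z_a)$, so a team is formed, and each member of $S$ joins it with probability at least $1/8$. Conditional on the past, the expected decrease is therefore at least
\[
\frac{q}{|U_0|}\cdot\frac q8\ \ge\ \frac{q}{64|U_0|}\,X_{a-1}.
\]
It follows that $\Pr[X_T>0]\le\mathbb{E}[X_T]\le8q\,e^{-\Lambda/64}$. A union bound over $j$ proves the last claim of the lemma.

\emph{Running time.} Each trial of Stage 1 uses two nearest-source queries with $s\le6\Lambda$. In Stage 2, any ball contains at most $8qT/|U_0|\le16\Lambda$ draws in expectation, so with high probability every ball contains at most $32\Lambda$. One query with $s=32\Lambda$ then lists all the sets $B(z_a)\cap U_0$. Their total size is at most $8qT=O(\Lambda|U_0|)$.
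\end{proof}

\section{The Core}

\subsection{Dual Metric Loss}

A graph $H$ whose vertices include $\N$ is an \emph{$h$-spanner} of $d_w$ if $d_w(i,j)\le d_H(i,j)\le h\,d_w(i,j)$ for all agents $i,j$. Fix $\gamma=16/15$. Our two main upper bounds are the following.

\begin{theorem}\label{thm:master}
Let $1\le h\le n^{O(1)}$. Suppose that we are given
\begin{itemize}
\item an $h$-spanner $H_w$ of $d_w$ for each integer power $w$ of $\gamma$ in $[1/(9h\Delta),1]$, and
\item for each agent $i$, a center $x(i)$ with $\dc(i,x(i))\le h\min_{y\in\M}\dc(i,y)$.
\end{itemize}
Then, for any $k$, Algorithm~\ref{alg:main} runs in time $\tO(\sum_w|H_w|)$ and with high probability returns a clustering in the $16h$-core for the dual metric loss.
\end{theorem}

\begin{theorem}\label{thm:dual}
For graph instances with the dual metric loss and every integer $t\ge1$, a clustering in the $70t$-core can be found with high probability in time $\tO(mn^{1/t}+n^{1+2/t})$. In particular, the factor $O(\log n/\log\log n)$ can be reached in time $\tO(m)$.
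\end{theorem}

\paragraph{Algorithm description.} As in \citet{CSY25}, we first form teams and then let agents switch. A team formed at radius $r$ can accept a newcomer at non-centroid distance about $r$ without much harm. The newcomer's centroid distance $R$ may be far larger, since it hurts nobody else. Comparing every agent with every team would be too slow. Instead we use the fact that both conditions together say, up to a factor of two, that the newcomer is within distance $r$ in the single metric $d_{r/R}$.

\begin{algo}[Capture and Offer]\label{alg:main}
The \emph{scales} are the powers of $\gamma$ in $[1,9h\Delta]$.

\emph{Phase 1.} Run Algorithm~\ref{alg:pack} on $H_1$ with $U=\N$ and radius $0$, and call the resulting teams \emph{zero teams}. Then, for each scale $r$ in increasing order, run it on $H_1$ with radius $r$, where $U$ consists of the free agents $i$ with $\dc(i,x(i))\le r/2$. The resulting teams have \emph{scale $r$}. Each team picks a member $z$ and opens an empty cluster with center $x(z)$.

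\emph{Phase 2.} For each pair of scales $r\le R$, query $H_{r/R}$ with the members of all teams of scale $r$ as sources. If the nearest source $s$ of an agent $j$ is within distance $r$, then $j$ receives an \emph{offer} from the team of $s$, with \emph{sponsor} $s$ and \emph{price} $R+\frac{11}2r$.

\emph{Output.} Members of zero teams join the cluster of their own team. Every other agent with an offer joins the cluster of a team that made its cheapest offer. Any remaining agents form one more cluster, with an arbitrary center.
\end{algo}

Each member of a team of scale $r$ is itself a source for the pair $(r,r)$, so it has an offer of price $\frac{13}2r$. There are at most $n/q\le k$ teams. If there are exactly $k$, every agent is in a team and the extra cluster is not needed. Thus the output is a clustering.

\begin{lemma}\label{lem:price}
An agent that accepts an offer has final loss at most the price of that offer.
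\end{lemma}
\begin{proof}
Let $j$ accept an offer made for the pair $(r,R)$, with sponsor $s$, from a team whose center is $x(z)$. Since $d_{r/R}(j,s)\le r$, we have $\dm(j,s)\le r$ and $d_1(j,s)\le R$. Any agent $j'$ in the same final cluster likewise has a sponsor $s'$ in this team with $\dm(j',s')\le r$. The team has $d_1$-diameter at most $2r$. Therefore
\begin{align}
\dm(j,j')+\dc(j,x(z))
&\le d_1(j,s)+\bigl[\dm(s,s')+\dc(s,z)\bigr]+\dm(s',j')+\dc(z,x(z))\label{eq:price}\\
&\le R+4r+r+r/2,\nonumber
\end{align}
which is the price.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
There are $O(\log(h\Delta))$ scales, so the running time follows from Lemma~\ref{lem:pack}. Assume that all calls to Algorithm~\ref{alg:pack} succeed, and let $\X$ be the output. Fix $S$ with $|S|\ge q$ and a center $y$.

If some $i\in S$ is in a zero team, with center $x(z)$, then
\[
\ell_i(\X)=\dc(z,x(z))\le h\,\dc(z,y)=h\,\dc(i,y)\le h\,\ell_i(S,y),
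\]
and we are done. So assume that $S$ avoids the zero teams.

Let $j\in S$ maximize $\ell_j(S,y)$, and call this loss $L$. For all $u,v\in S$,
\begin{equation}\label{eq:diam}
d_1(u,v)\le\dm(u,v)+\dc(u,y)+\dc(v,y)\le2L.
\end{equation}
All of $S$ was left free at radius $0$, so its $d_1$-diameter is positive and hence at least $1$. This gives $2hL\ge1$. Also $L\le2\Delta$. Let $r^*$ be the smallest scale that is at least $2hL$, and $R$ the smallest that is at least $4hL$. Then $r^*\le2\gamma hL$ and $r^*\le R\le4\gamma hL$.

By \eqref{eq:diam}, the diameter of $S$ in $H_1$ is at most $r^*$. Every $u\in S$ has $\dc(u,x(u))\le hL\le r^*/2$. So $S$ cannot be entirely free after the call at radius $r^*$. Choose $i\in S$ in a team of some scale $r\le r^*$.

\emph{Case 1: $\dm(i,j)>r/(2h)$.} Then $\ell_i(S,y)>r/(2h)$, while Lemma~\ref{lem:price} gives $\ell_i(\X)\le\frac{13}2r$. Hence $\ell_i(\X)\le13h\,\ell_i(S,y)$.

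\emph{Case 2: $\dm(i,j)\le r/(2h)$.} By \eqref{eq:diam} and the choice of $R$,
\[
d_{r/R}(i,j)\le\frac r{2h}+\frac rR\cdot2L\le\frac rh.
\]
So $j$ is within distance $r$ of the source $i$ in $H_{r/R}$, and it receives an offer for the pair $(r,R)$. By Lemma~\ref{lem:price},
\[
\ell_j(\X)\le R+\tfrac{11}2r\le(4+11)\gamma hL=16h\,\ell_j(S,y).\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:dual} we need spanners for a sum of two graph metrics. We obtain them from a discrete version of the random shifts of \citet{MPX13}.

\begin{lemma}\label{lem:partition}
Let $d$ be the metric of a graph $G$ whose vertices include $\N$, let $\rho\ge0$, and let $t\ge1$ be an integer. In time $\tO(|G|)$ one can sample a partition of $\N$ into parts of diameter at most $2t\rho$, such that any two agents at distance at most $\rho$ share a part with probability at least $\frac12(2n)^{-1/t}$.
\end{lemma}
\begin{proof}
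Let $p=(2n)^{-1/t}$. Give each agent $z$ an independent \emph{level} $e_z$ with $\Pr[e_z=a]=(1-p)p^a$ for integers $a\ge0$. Each agent $i$ selects the agent $z$ that minimizes $d(i,z)-\rho e_z$, with ties broken by a fixed order. One run of Dijkstra's algorithm computes all selections. The agents that select $z$ and lie within distance $t\rho$ of it form a part. All other agents are singletons.

Fix $i,j$ with $d(i,j)\le\rho$, and put $f(z)=\frac12(d(i,z)+d(j,z))$. Both $d(i,z)$ and $d(j,z)$ are within $\rho/2$ of $f(z)$. Call the minimizer of $f(z)-\rho e_z$, with the same tie-breaking, the \emph{champion}.

With probability at least $1-np^t=1/2$, all levels are below $t$. In such an outcome, comparing the champion $z$ with $i$ gives $f(z)\le\rho/2+(t-1)\rho$. So $i$ and $j$ are both within $t\rho$ of $z$. Now raise the level of $z$ by one. Its lead over every other agent grows by $\rho$, so both $i$ and $j$ select it and share a part. This map between outcomes preserves the champion, so it is injective, and it multiplies probabilities by $p$.
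\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
We may assume $t=O(\log n)$. One query to $\Gc$ with sources $\M$ gives each agent its nearest center.

Fix $w$, and let $\rho$ range over $0$ and the powers of $\gamma$ in $[w,\gamma\Delta]$. Using Lemma~\ref{lem:partition}, sample $O(n^{1/t}\Lambda)$ partitions for $\dm$ with parameter $\rho$, and equally many for $\dc$ with parameter $\rho/w$. Take every pair consisting of one partition of each kind. For each nonempty intersection of a part of the first with a part of the second, add to $H_w$ a new vertex, joined to the agents of the intersection by edges of length $2t\rho$. This takes time $\tO(mn^{1/t}+n^{1+2/t})$, and $|H_w|=\tO(n^{1+2/t})$.

An intersection has $d_w$-diameter at most $4t\rho$, so $H_w$ shortens no distance between agents. Conversely, given $i,j$, take the least $\rho\ge d_w(i,j)$. Then $\rho\le\gamma\,d_w(i,j)$, because nonzero values of $d_w$ are at least $w$. With high probability, $i$ and $j$ share a part in some partition of each kind, and then their distance in $H_w$ is at most $4t\rho$. Theorem~\ref{thm:master} now applies with $h=4\gamma t$, and $16h\le70t$. For the last claim, take $t=\lceil\log n/\log\log n\rceil$.
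\end{proof}

Euclidean metrics allow a better exponent, because their mixtures are nearly Euclidean.

\begin{corollary}\label{cor:euclid}
Let $\dm$ and $\dc$ be Euclidean distances between integer vectors of dimension at most $\tau$, and let $s=n+|\M|$. For every constant $c\ge2$, a clustering in the $O(c)$-core can be found with high probability in time $\tO(\tau s^{1+3/c^2+o(1)})$.
\end{corollary}
\begin{proof}
For any $\rho>0$, concatenating the hash functions of \citet{AI06} gives a random function, computable in time $\tau s^{o(1)}$, with two properties. Points at distance at most $\rho$ collide with probability at least $s^{-3/c^2-o(1)}$. Points at distance above $c\rho$ collide with probability at most $s^{-3}$. Hence, among at most $s$ points, a given pair $i,j$ at distance at most $\rho$ lands with probability at least $s^{-3/c^2-o(1)}$ in a bucket that lies entirely within $c\rho$ of $i$.

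To build $H_w$, concatenate each agent's non-centroid vector with $w$ times its centroid vector. The resulting Euclidean distance lies between $d_w/\sqrt2$ and $d_w$. For each power of two $\rho\in[w/2,2\Delta]$, hash $s^{3/c^2+o(1)}\Lambda$ times. As in \citet{HIS13}, place a star on each bucket, here with the true lengths $d_w$. Also place a star on each class of identical vectors. With high probability this is an $O(c)$-spanner.

To find $x(i)$, hash $\N\cup\M$ in the same way under $\dc$. Each agent inspects one center from each of its buckets and from its class of identical vectors, where there is one, and keeps the nearest. With high probability this is a $2c$-approximation. Now apply Theorem~\ref{thm:master}.
\end{proof}

\subsection{Weighted Single Metric Loss}

With one metric, there are no spanners to build.

\begin{theorem}\label{thm:single}
For graph instances with the weighted single metric loss, any $\lambda\in[0,1]$ and any $k$, a clustering in the $12$-core can be found with high probability in time $\tO(m)$. The algorithm accesses the graph only through $\tO(1)$ nearest-source queries, each with $s=\tO(1)$.
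\end{theorem}
\begin{proof}
Here $d_w=(\lambda+w(1-\lambda))d$, so the input graph, rescaled, is a $1$-spanner of every mixture. One query gives each agent its nearest center. We can therefore run Algorithm~\ref{alg:main} with $h=1$.

The bracket in \eqref{eq:price} is now $\lambda d(s,s')+(1-\lambda)d(s,z)\le2r$. Hence Lemma~\ref{lem:price} remains true if the algorithm uses the prices $R+\frac72r$. The two cases in the proof of Theorem~\ref{thm:master} then give the factors $9$ and $(4+7)\gamma<12$.
\end{proof}

\section{Lower Bounds for Fully Justified Representation}

In this section $\M=\N$ and $k=n/2$, so any two agents may deviate. A fair clustering need not expose a close pair, because it can satisfy one of the two by leaving it alone in a cluster. But there are too few clusters to do this everywhere. Both reductions use this shortage to rule out a constant fraction of the candidate pairs, and then repeat.

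\subsection{Running Time}

In \emph{All-Edges Triangle}, we are given a tripartite graph with parts $X,Y,Z$ and must report the edges between $Y$ and $Z$ that lie in a triangle.

\begin{definition}[Triangle Hypothesis]
For $0\le\eta<1/2$, the hypothesis $\Tri(\eta)$ says that, for all constants $\varepsilon>0$ and $\ell_{\max}\ge3$, no randomized algorithm solves All-Edges Triangle in time $O(\nu^{2-\varepsilon})$ on $\nu$-vertex graphs that have maximum degree $O(\sqrt\nu)$ and $O(\nu^{\ell/2+\eta})$ cycles of each length $3\le\ell\le\ell_{\max}$.
\end{definition}

The hypothesis gets weaker as $\eta$ grows. \citet[Theorem~1.1]{ABF23} prove that $\Tri(0)$ follows from the 3SUM conjecture, which says that a zero-sum triple among $\nu$ integers cannot be detected in time $O(\nu^{2-\varepsilon})$ for any $\varepsilon>0$. Any $\eta<1/2$ is enough for a superlinear lower bound.

\begin{theorem}\label{thm:time}
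Assume $\Tri(\eta)$, fix an integer $\alpha\ge1$, and let $\delta=(1-2\eta)/(12\alpha)$. No algorithm running in time $O(m^{1+\delta})$ finds, with probability at least $1-1/n$, an $\alpha$-FJR clustering for every graph instance with the dual metric loss. This holds even if $\M=\N$, $k=n/2$, $\Gc$ is a tree, and all edge lengths are $O(\alpha)$.
\end{theorem}

Suppose that such an algorithm exists, and put $K=4\alpha$. Constants in this subsection may depend on $\alpha$.

Let $G$ be a tripartite graph of maximum degree at most $D\ge2$. Call its edges between $Y$ and $Z$ \emph{candidates}, and write a candidate $f$ as $y_fz_f$ with $y_f\in Y$ and $z_f\in Z$. Let $F$ be $G$ with the candidates removed. A candidate is \emph{short} if its ends are within distance $K$ in $F$. Two distinct candidates are \emph{near} if an end of one is within distance $K$ in $F$ of an end of the other. Each candidate is near $O(D^{K+1})$ others.

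\begin{lemma}\label{lem:filter}
Let $Q$ be a nonempty set of candidates, at most $s$ of them short, with $|Q|$ divisible by $6$. Using one call to the algorithm on an instance of size $O(|G|)$, we can discard at least $|Q|/12$ members of $Q$ so that each member lying in a triangle is discarded with probability
\[
O\bigl(D^K(s+D^{K+1})/|Q|\bigr).
\]
\end{lemma}
\begin{proof}
\emph{The instance.} Choose a uniformly random permutation $\sigma$ of $Q$ whose orbits all have size three. Create an agent $a_f$ for each $f\in Q$. The three agents of an orbit form a \emph{triple}.

The graph $\Gm$ consists of $F$ together with the edges $a_fz_f$ and $a_fy_{\sigma(f)}$ for all $f\in Q$, all of length $1$. To make it connected, join a new vertex to all others by edges of length $K+1$. This does not affect distances up to $K$. The tree $\Gc$ has a root joined to one vertex per triple by an edge of length $K$, and this vertex is joined to the agents of the triple by edges of length $0$. Thus $\dc$ is $0$ within a triple and $2K$ between triples. Let $\M=\N$ and $k=|Q|/2$.

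The call fails with probability at most $1/|Q|$, which the claimed bound absorbs. So assume that its output is $\alpha$-FJR.

\emph{What is discarded.} To each $f\in Q$ associate the pair $P_f=\{a_{\sigma^{-1}(f)},a_f\}$, whose members are adjacent to $y_f$ and $z_f$. The three candidates of an orbit give the three pairs of its triple. If $f$ lies in a triangle, the members of $P_f$ are at $\dm$-distance at most $4$ and $\dc$-distance $0$. By FJR, one of them has loss at most $K$, and so its center belongs to its own triple.

Call a triple \emph{poor} if at most one cluster has its center there. At least $|Q|/3-k/2=|Q|/12$ triples are poor. For a poor triple, let $C$ be the set of its agents in that cluster, with $C=\emptyset$ if there is no such cluster. We discard one candidate $f$ of its orbit. If $|C|\le1$, choose $f$ with $P_f\cap C=\emptyset$. Otherwise, choose $f$ so that the third agent $a_{\sigma(f)}$ lies in $C$.

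Fix $e\in Q$ lying in a triangle, and suppose that it is discarded. The member of $P_e$ with loss at most $K$ lies in $C$, so the second rule was used. This member shares a cluster with $a_{\sigma(e)}$. Hence $\Gm$ has a simple path of length at most $K$ from $a_{\sigma(e)}$ to another agent of the same triple. It remains to show that such a path is unlikely. The issue is that the agents create shortcuts in $F$.

\emph{Encoding the path.} Label the edge $a_fz_f$ by $f$, and the edge $a_fy_{\sigma(f)}$ by $\sigma(f)$. The two labels at an agent are distinct members of its orbit. Each $f\in Q$ labels exactly two edges, one at each of its ends. At a vertex $v$ of $F$, the unit-length edges of $\Gm$ are thus named by distinct edges of $G$ at $v$, and this set of names does not depend on $\sigma$. The \emph{code} of a path from $a_{\sigma(e)}$ records whether it first steps into $Y$ or into $Z$, and the name of the edge by which it leaves each vertex of $F$. There are $O(D^K)$ codes. A code and $\sigma$ determine the path.

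Let $u_0=a_{\sigma(e)},u_1,\dots,u_p$ be the agents on our path, up to the first one whose triple has been met before. Then $1\le p\le K$. Suppose that the path leaves $u_{p-1}$ by an edge labelled $f$ and enters $u_p$ by an edge labelled $f'$. In between it stays in $F$. If $f=f'$, these two edges are at opposite ends of $f$, so $f$ is short. Otherwise $f$ is near $f'$, which belongs to one of the $p$ orbits met so far.

\emph{The probability.} Fix a code and $p$. Expose the orbit of $e$, and then follow the code, exposing a further orbit only when the walk takes an edge whose label is still unexposed. Suppose that the first $p$ agents visited lie in distinct triples. The $p$-th orbit is reached through a candidate $g$: this is $e$ if $p=1$, and otherwise the label by which the walk enters $u_{p-1}$. The label $f$ is $\sigma(g)$ or $\sigma^{-1}(g)$. Both $g$ and the choice between these two are determined by the code and the earlier orbits.

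Expose the other of $\sigma(g)$ and $\sigma^{-1}(g)$ first. Then $f$ is uniform among the $|Q|-3p+1$ unexposed members of $Q$. At most $s+O(D^{K+1})$ of them are short or near an exposed one. A union bound over the codes and $p$ finishes the proof when $|Q|\ge6K$. For smaller $Q$ the claimed bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take a $\nu$-vertex instance as in $\Tri(\eta)$ with $\ell_{\max}=K+1$. Set
\[
\theta=\frac{1/2-\eta}{2K+1},\qquad b=\nu^\theta,\qquad g=\lceil\sqrt\nu/b\rceil.
\]
Color the vertices independently and uniformly with $g$ colors. Each choice of one color class in each of $X,Y,Z$ induces a \emph{piece}. There are $g^3$ pieces, and each triangle lies in one of them. By Chernoff bounds, with probability $1-o(1)$ every piece has $O(b\sqrt\nu)$ vertices and maximum degree $O(b)$, and hence size $O(b^2\sqrt\nu)$. We abandon the attempt otherwise.

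In each piece, start with all its candidates. While more than $b\sqrt\nu$ remain, apply Lemma~\ref{lem:filter}, temporarily setting aside up to five for divisibility. This takes $O(\log\nu)$ rounds. Then test each remaining candidate for a common neighbor in the piece, in time $\tO(b)$, and report those that have one. The total time is
\[
\tO\bigl(g^3(b^2\sqrt\nu)^{1+\delta}\bigr)=\tO\bigl(\nu^{\,2-\theta+\delta(2\theta+1/2)}\bigr).
\]
The exponent is below $2$, because $\delta=(1-2\eta)/(3K)$ and $K\ge4$ give
\[
\frac{\delta(2\theta+1/2)}{\theta}=\frac{2(1-2\eta)+2K+1}{3K}\le\frac{2K+3}{3K}<1.
\]

Every reported edge lies in a triangle. Conversely, fix a triangle with candidate edge $e$. Condition on the colors of its three vertices, and consider its piece. A cycle of length $\ell\le K+1$ avoiding these vertices lies in the piece with probability $g^{-\ell}$. The expected number of such cycles in the piece is therefore $O(b^{K+1}\nu^\eta)$. Under the degree bound, only $O(b^K)$ cycles of length at most $K+1$ in the piece meet the triangle.

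Every short candidate lies on a cycle of length at most $K+1$. By Markov's inequality, with probability at least $3/4$ the attempt is not abandoned and the piece has $s=O(b^{K+1}\nu^\eta)$ short candidates. In that case each round discards $e$ with probability
\[
O\Bigl(\frac{b^{2K+1}\nu^\eta}{b\sqrt\nu}\Bigr)=O(1/b).
\]
So for large $\nu$, the edge $e$ survives all rounds and is reported with probability at least $1/2$. After $O(\log\nu)$ independent attempts, all candidates in triangles are reported except with polynomially small probability. This contradicts $\Tri(\eta)$.
\end{proof}

\subsection{Communication}

Suppose that Alice holds $\Gc$, Bob holds $\Gm$, and Alice must output a clustering. They share random bits. The algorithm of Theorem~\ref{thm:dual} needs only $\tO(n^{1+1/t})$ bits of communication, since Bob can send his partitions. This tradeoff has the right form, with no complexity assumption.

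\begin{theorem}\label{thm:comm}
Let $n$ be even and let $\alpha\ge1$ be an integer, possibly depending on $n$. Any protocol that finds an $\alpha$-FJR clustering for the dual metric loss with probability at least $1-1/n$ communicates
\[
\Omega\bigl(n^{1+1/(6\alpha)}/\log n\bigr)-O(n\log n)
\]
bits in the worst case, with absolute constants. This holds even if $\M=\N$, $k=n/2$, and both graphs have $n+1$ vertices and edge lengths at most $\alpha+1$.
\end{theorem}

We need graphs of large girth in which every half of the vertices spans many edges. They come from the deletion argument of \citet{Erd59}.

\begin{lemma}\label{lem:girth}
If $720n\le\mu\le n^{1+1/(6\alpha)}$, there is a graph $J_\mu$ on $\N$ with at most $\mu$ edges and girth above $6\alpha$, in which any $n/2$ vertices span at least $\mu/20$ edges.
\end{lemma}
\begin{proof}
Include each edge independently with probability $\mu/n^2$. The expected number of edges is below $\mu/2$, so it exceeds $\mu$ with probability at most $e^{-\mu/6}$. A fixed set of $n/2$ vertices spans at least $\mu/9$ edges in expectation, and fewer than $\mu/18$ with probability at most $e^{-\mu/72}\le e^{-10n}$. The expected number of cycles of length at most $6\alpha$ is at most $2(\mu/n)^{6\alpha}\le2n$, so it exceeds $4n$ with probability at most $1/2$. Some outcome avoids all these events. Delete one edge from each such cycle, and note that $\mu/18-4n\ge\mu/20$.
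\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We reduce from set disjointness on $\mu_0=\lfloor n^{1+1/(6\alpha)}\rfloor$ elements, which requires $\Omega(\mu_0)$ bits for error probability $1/3$~\citep{KS92}. The players maintain a common set of \emph{live} elements that contains the intersection of their sets. Initially all elements are live. Once fewer than $720n$ are live, they finish with $O(n)$ bits.

While $\mu\ge720n$ elements are live, they identify the edges of $J_\mu$ with distinct live elements. Each player builds a graph from the edges in his or her own set, with length $1$, and joins one extra vertex to all agents by edges of length $\alpha+1$. Paths of length at most $2\alpha$ between agents avoid this vertex. The players run the protocol. With $O(n\log n)$ further bits, both learn the clustering and the set $A$ of agents whose centroid loss and non-centroid loss are each at most $2\alpha$.

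\emph{Case 1: two agents of $A$ share a cluster.} Their center gives a walk of length at most $4\alpha$ between them along Alice's edges of $J_\mu$, and hence such a path. They are also joined by a path of length at most $2\alpha$ along Bob's edges. Since the girth exceeds $6\alpha$, the two paths coincide. The players report that their sets intersect.

\emph{Case 2: no two agents of $A$ share a cluster.} Then $|A|\le k=n/2$. If an edge $uv$ belongs to both players, the coalition $\{u,v\}$ with center $u$ has losses at most $2$. By FJR, $u$ or $v$ is in $A$. So none of the edges spanned by $\N\setminus A$ is in the intersection. There are at least $\mu/20$ of them, and their elements cease to be live.

There are $O(\log n)$ rounds, and the total error probability is $O(\log n/n)$. If the protocol uses $c$ bits, we obtain $O(\log n)\cdot(c+n\log n)\ge\Omega(\mu_0)$, as required.
\end{proof}

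\begin{corollary}
Consider graph instances with the dual metric loss, with $m$ and $\Delta$ polynomial in $n$, and require success with high probability.
\begin{enumerate}
\item With $\tO(n)$ bits of communication, the best attainable factor is $\Theta(\log n/\log\log n)$, for both the core and FJR.
\item For a constant integer $\alpha$, an $\alpha$-FJR algorithm that accesses the graphs only through nearest-source queries with $s=\tO(1)$ needs $n^{1/(6\alpha)-o(1)}$ queries in the worst case.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim combines Theorem~\ref{thm:comm} with the protocol above for $t=\lceil\log n/\log\log n\rceil$. For the second, Alice runs the algorithm and forwards the queries about $\Gm$ to Bob. On the instances of Theorem~\ref{thm:comm}, each query and its answer take $\tO(n)$ bits.
\end{proof}

By Theorem~\ref{thm:single}, $\tO(1)$ such queries suffice for one metric, so this separation is unconditional. It does not bound the running time of unrestricted algorithms, since the graphs involved can have as many edges as the number of bits exchanged. For that we rely on Theorem~\ref{thm:time} and its hypothesis.

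\section{Discussion}

We have determined the time and communication needed for two graph metrics only up to a constant factor in $\alpha$, and the gap between our constants is wide. Our hard instances have $k=n/2$, so the dependence on smaller $k$ remains open. For one metric, we do not know whether near-linear time can match the factors known for polynomial time, or whether Lemma~\ref{lem:pack} can be made deterministic. Finally, our lower bounds use graph metrics, and we have no counterpart for the Euclidean bound of Corollary~\ref{cor:euclid}.

\end{document}
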